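# How many intervals does an optimal split coloring need? Tight bounds for chordal graphs and bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a split-interval coloring, each vertex $v$ receives $d_v$ colors forming at most two intervals, and adjacent vertices share no color. We ask how many intervals per vertex must be allowed in order to use as few colors as with unrestricted splitting. For graphs with $n$ vertices and treewidth at most $t$, where $t\ge 2$ and $n\ge 5^t$, the worst-case answer is $\Theta(4^t\log n)$. For chordal graphs with clique number at most $w$, where $3\le w\le n$, it is $\Theta(w^2\log(1+n/w^2))$. The constants are absolute, and the upper bounds hold for arbitrary demands. Logarithmically many intervals are already needed on outerplanar graphs. If the number of colors may exceed the optimum by a factor $1+\varepsilon$, with $0<\varepsilon\le1$, the answer for each fixed $t\ge2$ becomes $\Theta(\min\{\log n,1/\varepsilon\})$.

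*Keywords:* interval coloring; multicoloring; preemption; treewidth; chordal graphs

## 1. Introduction

Let $G=(V,E)$ be a graph with a demand vector $d\in\mathbb Z_+^{V}$, and write $[c]=\{1,\dots,c\}$. A *$c$-coloring* of $(G,d)$ gives each vertex $v$ a set $\varphi(v)\subseteq[c]$ of size $d_v$, so that adjacent vertices get disjoint sets. Vertices model jobs, edges model conflicts, and colors model units of time. In the interval coloring problem every $\varphi(v)$ must be an interval, so no job is interrupted.

Motivated by berth allocation, Delle Donne and Marenco [5] introduced *split-interval colorings*, in which $\varphi(v)$ may consist of two intervals. They stop at two because further interruptions are expensive in a port. In the instance of their Figure 1 nothing is lost by stopping there, since two intervals already meet the clique bound. This suggests asking where one could stop in general.

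**Definition 1 (splitting number).** *Let $\chi_k(G,d)$ be the least $c$ admitting a $c$-coloring in which every $\varphi(v)$ is a union of at most $k$ intervals. Let $\chi_\infty(G,d)$ be the least $c$ admitting any $c$-coloring. The* splitting number *$\sigma(G,d)$ is the least $k\ge1$ with $\chi_k(G,d)=\chi_\infty(G,d)$.*

Thus $\chi_1$ and $\chi_2$ are the parameters $\chi_{IC}$ and $\chi_{SIC}$ of [5]. Bipartite graphs have $\sigma=1$, since one side can use initial intervals and the other side final intervals. This covers treewidth one, and chordal graphs with clique number two.

For the remaining cases, let $\sigma_{\rm ch}(n,w)$ be the largest splitting number over all chordal graphs with at most $n$ vertices and clique number at most $w$, and over all demands. Define $\sigma_{\rm tw}(n,t)$ in the same way for graphs of treewidth at most $t$. We prove that

$$\sigma_{\rm ch}(n,w)=\Theta\big(w^2\log(1+n/w^2)\big)\quad\text{for }3\le w\le n,$$

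$$\sigma_{\rm tw}(n,t)=\Theta(4^t\log n)\quad\text{for }t\ge2,\ n\ge5^t.$$

We also show that, for fixed $t\ge2$, the worst ratio $\chi_k/\chi_\infty$ on graphs of treewidth at most $t$ is $1+\Theta(1/k)$ for $k\ge 2$. All logarithms are in base two.

The closest earlier work that we know is by Halldórsson and Kortsarz [8]. For bounded treewidth, they compute a coloring with at most $(1+\varepsilon)\chi_\infty$ colors and $O(\log n)$ preemptions. Our results strengthen this preemption bound in two directions. With $O(\log n)$ intervals per vertex an *exactly* optimal coloring exists, and this order cannot be lowered. For a $(1+\varepsilon)$-approximation, $O(1/\varepsilon)$ intervals suffice regardless of $n$. Graphs on which one interval always meets the clique bound are the classical superperfect graphs [6]. Limited splitting has also been studied for throughput maximization [1] and for online memory allocation [3].

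## 2. Forcing and avoiding splits

We begin with a family on which every optimal coloring is as fragmented as it can be. Fix $c\ge1$. Start with two adjacent vertices of demand zero, and call them a *pair of level* $0$. For each pair $(a,b)$ of level $i<c$, add three vertices:

- a vertex $r$ of demand $c-i-1$, adjacent to $a$ and $b$;
- a vertex $a'$ of demand $d_a+1$, adjacent to $r$ and $b$;
- a vertex $b'$ of demand $d_b+1$, adjacent to $r$ and $a$.

Declare $(a',b)$ and $(a,b')$ to be pairs of level $i+1$. Let $(O_c,d)$ be the resulting instance, which has $3\cdot2^c-1$ vertices. Each new vertex is attached to both ends of an edge, and no edge is used twice in this way. Hence $O_c$ is maximal outerplanar. In particular, it is chordal, with clique number three and treewidth two.

**Proposition 1.** *We have $\chi_\infty(O_c,d)=c$, and in every $c$-coloring each subset of $[c]$ is the color set of some vertex. Hence $\sigma(O_c,d)=\lceil c/2\rceil$.*

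*Proof.* A pair of level $i$ is an edge of total demand $i$, so $\chi_\infty\ge c$. In a $c$-coloring, each triangle $a,b,r$ as above misses exactly one color $\gamma$. This forces $\varphi(a')=\varphi(a)\cup\{\gamma\}$ and $\varphi(b')=\varphi(b)\cup\{\gamma\}$. Conversely, choosing any $\gamma\notin\varphi(a)\cup\varphi(b)$ at each pair produces a $c$-coloring.

Each of the $2^c$ pairs of level $c$ gives an ordered partition of $[c]$ into two sets. Two such pairs place the color $\gamma$ of their last common ancestor on different sides. So all $2^c$ ordered partitions occur. The set of odd colors has $\lceil c/2\rceil$ intervals, and no subset of $[c]$ has more. ∎

For example, $(O_5,d)$ has a 5-coloring, but the polytope $P_{SIC}(O_5,d,5)$ of [5] is empty.

We turn to the tool for upper bounds. Let $T$ be the tree of a tree decomposition of $G$, with bags $B_x$. A *trace* at a node $x$ is a stable subset of $B_x$. Traces $A_x$ and $A_y$ at adjacent nodes *agree* if $A_x\cap B_y=A_y\cap B_x$. The families of traces that agree along all edges of $T$ are exactly the families $(S\cap B_x)_x$ with $S$ stable in $G$. Given a list $L(x)$ of traces at each node, a stable set $S$ is *allowed* if $S\cap B_x\in L(x)$ for all $x$.

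We shall build a coloring one color class at a time. The lists will record which classes may still be used, and we keep the current class for as long as it is allowed.

**Lemma 1 (Repair Lemma).** *Suppose that $T$ has $N$ nodes and maximum degree at most three, that each node has at most $q$ traces, and that $1\le r\le q$. Stable sets $S_1,\dots,S_c$ are to be chosen in turn, each allowed when it is chosen. Between choices the lists may shrink, in a way that may depend on the earlier choices. Assume that each list shrinks at most $r$ times, and that an allowed set exists at every turn. Then the sets can be chosen so that, for every vertex $v$, the set $\{j:v\in S_j\}$ has at most*

$$1+16q^2\log(1+rN/q^2)$$

*intervals.*

*Proof.* We first build a hierarchy of subtrees with at most two outside neighbors each, as is done for top trees [2]. For a connected set $C$ of nodes, let $\partial C$ be the set of outside nodes adjacent to $C$. The whole tree is a *cluster*. Given a cluster $C$ with $|\partial C|\le2$, take a centroid $g$ of $C$ and define a *pivot* $z$ as follows.

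- If $|\partial C|\le1$, let $z=g$.
- If $|\partial C|=2$, let $z$ be the node nearest to $g$ on the path joining the two nodes of $\partial C$.

The components of $C-z$ are the *children* of $C$, and they are again clusters. There are at most three of them. Each is adjacent to $z$ and to at most one node of $\partial C$.

A child not containing $g$ has at most $|C|/2$ nodes. A child containing $g$ is adjacent only to $z$, so it is split at its own centroid. Hence sizes halve at least once every two generations.

Start with any allowed set $S$. When several lists shrink between two turns, process them one at a time. Suppose that $L(x)$ shrinks and $S$ ceases to be allowed. Call an assignment of traces to $\partial C$ *extendable* if one can choose traces from the current lists at all nodes of $C$, with agreement along every edge that has an end in $C$.

Let $C$ be the smallest cluster containing $x$ for which the traces of $S$ on $\partial C$ are extendable. It exists because the whole tree qualifies. Replace the traces of $S$ in $C$ by such an extension. The new set is allowed, and we call this step a *repair at $C$*. At each turn we choose the current set $S$.

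We now count the repairs at a fixed cluster $C$. At most $r$ of them have $x$ equal to the pivot. In any other repair, $x$ lies in a child $C'$. The traces of $S$ on $\partial C'$ were extendable just before $L(x)$ shrank, as $S$ itself shows. By the minimality of $C$, they are not extendable just afterwards. Since lists only shrink, they never become extendable again. There are at most $q^2$ assignments on $\partial C'$, so $C$ undergoes at most $r+3q^2\le4q^2$ repairs. It also undergoes at most $r|C|$ repairs, since each is caused by a list in $C$.

Fix a vertex $v$ and a node $y$ with $v\in B_y$. Only a repair at a cluster containing $y$ can change whether $v\in S$. These clusters form a chain. With $\lambda=rN/q^2$, the number of changes is therefore at most

$$2\sum_{j\ge0}\min\{4q^2,\,rN2^{-j}\}\ \le\ 8q^2\sum_{j\ge0}\min\{1,\lambda2^{-j}\}\ \le\ 32q^2\log(1+\lambda).$$

For the last step, the sum is at most $2\lambda$ if $\lambda\le1$, and at most $3+\log\lambda$ otherwise. Finally, a set whose indicator changes $m$ times has at most $1+m/2$ intervals. ∎

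In the proof above, each level of the hierarchy costs $O(q^2)$ changes. To match this, we need a version of Proposition 1 in which one binary branching scatters quadratically many colors. We describe it first without reference to graphs.

**Definition 2.** *A* transfer scheme *consists of a number $c$ of colors, a set $\Lambda$ of labels with a distinguished label $*$, and a rooted tree whose edges carry instructions $(a\to b,m)$. Here $a\ne b$ are labels and $m\ge0$ is an integer. An* execution *assigns a labeling $[c]\to\Lambda$ to each node. At the root all colors have label $*$. Along an edge with instruction $(a\to b,m)$, exactly $m$ colors change from label $a$ to label $b$, and the other colors keep their labels. We require that some execution exists.*

The number of colors with a given label at a given node is the same in all executions.

**Lemma 2 (Scattering Lemma).** *Let $p\ge1$ be a power of two, and let $h\ge1$ be an integer. There is a transfer scheme with $3p+1$ labels, $c=hp^2$ colors, and at most $5p^22^h$ edges, such that every execution has a node at which the colors labeled $*$ form at least $(c-1)/8$ intervals.*

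*Proof.* The labels are $*$ and $X_i,Y_i,Z_i$ for $i\in[p]$. A *round* begins with a path carrying the instructions $(*\to X_i,p)$ for $i\in[p]$. It then branches into two paths:

- the first carries $(X_i\to Y_i,p)$ for all $i\in[p]$;
- the second carries $(X_i\to Z_j,1)$ for all $i,j\in[p]$.

A new round starts at the end of each branch, up to a depth of $h$ rounds. At each of the $2^h$ resulting end nodes, every color has one of the $2p$ *final* labels $Y_i,Z_j$.

Identify the final labels with the vectors of $\mathbb F_2^{\log(2p)}$. At each end node, and for each nonzero vector $y$, attach a path of $p$ instructions. This path returns to $*$ all colors whose label $a$ satisfies $\langle a,y\rangle=1$. The total number of edges is

$$(2^h-1)(2p+p^2)+2^h(2p-1)p\le5p^22^h.$$

Fix an execution. At the branching node of a round, each of the $p^2$ colors that have just left $*$ has a *type* $(i,j)$: it receives $Y_i$ in the first branch and $Z_j$ in the second. Distinct colors of that round have distinct types.

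Walk down from the root, choosing each branch with a fair coin. Consider two distinct colors and the round in which the later of them leaves $*$. Condition on reaching a particular branching node for this round.

- If both colors leave in this round, their types differ, so at least one branch gives them different final labels.
- Otherwise the earlier color already has its final label, while the two branches give different labels to the later color.

In both cases their final labels differ with probability at least $1/2$.

After the last round, choose $y$ uniformly and follow its path, staying in place if $y=0$. Two distinct vectors have different products with $y$ with probability $1/2$. So, for each $\gamma\in[c-1]$, exactly one of $\gamma$ and $\gamma+1$ ends with label $*$ with probability at least $1/4$. At some node this happens for at least $(c-1)/4$ values of $\gamma$, and each interval accounts for at most two of them. ∎

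Averaging over a grid, or over linear forms, is familiar from lower bounds on crossing numbers of spanning paths (see [4] for that setting). Here the rounds make these costs add up while the number of labels stays fixed.

We say that $(G,d)$ *encodes* a scheme with $c$ colors if $\chi_\infty(G,d)=c$ and every $c$-coloring yields an execution in which, at each node, the set of colors labeled $*$ is the color set of some vertex.

**Lemma 3 (Encoding Lemma).** *Consider a transfer scheme with $M$ edges and label set $\Lambda$.*

*(a) It is encoded by a chordal graph with clique number at most $|\Lambda|$ and with $|\Lambda|+2M$ vertices.*

*(b) If $s\ge1$ and $|\Lambda|\le2^{s-1}+1$, it is encoded by a graph with treewidth at most $s+2$ and with at most $s+(2s+1)M$ vertices.*

*Proof.* In both parts we work down the tree, keeping a set of *current* vertices at each node.

(a) The current vertices form a clique $\{v_a:a\in\Lambda\}$ of total demand $c$. At the root, $v_*$ has demand $c$ and the others have demand zero. For an edge with instruction $(a\to b,m)$, add two vertices:

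- $v_a'$, of demand $d_{v_a}-m$, adjacent to all current vertices except $v_a$;
- $v_b'$, of demand $d_{v_b}+m$, adjacent to $v_a'$ and to all current vertices except $v_a$ and $v_b$.

They replace $v_a$ and $v_b$ at the child. The earlier neighbors of each new vertex form a clique of size $|\Lambda|-1$. So the graph is chordal, with clique number $|\Lambda|$.

In a $c$-coloring, each current clique partitions $[c]$ and thus defines a labeling. We have $\varphi(v_a')\subseteq\varphi(v_a)$, and $\varphi(v_b')$ must consist of $\varphi(v_b)$ and the $m$ remaining colors of $\varphi(v_a)$. Hence the labelings form an execution. Conversely, an execution gives a $c$-coloring, and the root shows that $c$ colors are needed.

(b) Represent the labels by distinct vectors in $\{0,1\}^s$, with $*=(1,0,\dots,0)$ the only label whose first bit is $1$. The current vertices are $u_1,\dots,u_s$, where $u_i$ is to hold the colors whose label has bit $i$ equal to $1$. At the root their demands are $c,0,\dots,0$.

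To *complement* a clique $Q$ means to add a vertex adjacent to all of $Q$, with demand $c-\sum_{v\in Q}d_v$. In a $c$-coloring, this vertex receives exactly the colors not used on $Q$.

For an instruction $(a\to b,m)$, add a vertex $z$ of demand $m$. Then do the following for $i=1,\dots,s$.

1. If $a_i=0$, let $f=u_i$. Otherwise let $f$ be a new complement of $\{u_i\}$. Join $z$ to $f$.
2. If $b_i=a_i$, keep $u_i$. Otherwise let $g$ be a new complement of $\{f,z\}$. Replace $u_i$ by $g$ if $a_i=1$, and by a new complement of $\{g\}$ if $a_i=0$.

The vertex $f$ holds the colors whose bit $i$ differs from $a_i$. So step 1, taken over all $i$, says exactly that the $m$ colors of $z$ have label $a$. Step 2 changes their label to $b$ and changes no other label. Hence every $c$-coloring yields an execution, with $u_1$ holding the colors labeled $*$. Conversely, an execution gives a $c$-coloring, which also shows that all demands are nonnegative. The root shows that $c$ colors are needed.

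Each instruction creates $z$ and at most two vertices for each $i$. For a tree decomposition, take the current vertices as the bag at each node of the scheme, and subdivide each edge by $s$ further bags. The $i$-th of these contains $z$, the $s$ vertices that are current before bit $i$ is processed, and the vertices created for bit $i$. Every bag has at most $s+3$ vertices. ∎

Since $\max\{1,(c-1)/8\}\ge c/9$, any instance encoding the scheme of Lemma 2 satisfies

$$\sigma(G,d)\ge hp^2/9. \tag{1}$$

## 3. Bounds on the number of intervals

We now combine the lemmas of the previous section. To apply the Repair Lemma, start from a tree decomposition with at most $n$ nodes. For each vertex $v$, attach a leaf $x_v$ with bag $\{v\}$ to a node whose bag contains $v$. Then replace each node of degree $\delta>3$ by a path of $\delta-2$ copies. The resulting tree has maximum degree at most three and $N\le4n$ nodes.

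We use two standard facts about chordal graphs [6]. They have tree decompositions with at most $n$ nodes in which all bags are cliques. Also, for all demands, $\chi_\infty$ equals the largest total demand of a clique.

**Theorem 1.** *For $3\le w\le n$ we have $\sigma_{\rm ch}(n,w)=\Theta\big(w^2\log(1+n/w^2)\big)$, with absolute constants.*

*Proof.* Write $F=w^2\log(1+n/w^2)$, and note that $1\le F\le2n$.

*Upper bound.* Let $c=\chi_\infty(G,d)$, and use a decomposition whose bags are cliques. Each node has at most $q=w+1$ traces. As in preemptive open shop scheduling [7], we repeatedly remove a class that meets every tight constraint.

Let $c'$ be the number of colors still to be assigned, and let $d'$ be the remaining demand. We maintain $d'\ge0$ and $d'(B_x)\le c'$ for all $x$, where $d'(B_x)=\sum_{v\in B_x}d'_v$. The lists contain all traces, with two exceptions:

- the empty trace is excluded at $x$ if $d'(B_x)=c'$;
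- the trace $\{v\}$ is excluded at $x_v$ if $d'_v=0$.

Giving the next color to an allowed set preserves the invariants. Tight bags stay tight and zero demands stay zero, so lists never grow and each shrinks at most twice.

While $c'\ge1$, the instance $(G,d')$ has a $c'$-coloring, because every clique lies in a bag. A tight bag uses all $c'$ colors, so any color class of that coloring is allowed. When $c'$ reaches zero we have $d'=0$. The Repair Lemma with $r=2$ gives

$$\sigma(G,d)\le1+16(w+1)^2\log\big(1+8n/(w+1)^2\big)=O(F).$$

*Lower bound.* The case $n<24$ is trivial, and the case $w=3$ follows from Proposition 1. Otherwise, let $p$ be the largest power of two with $p\le\min\{w/4,\sqrt{n/24}\}$, and let $h=\lfloor\log(n/(12p^2))\rfloor\ge1$. Lemmas 2 and 3(a) give a chordal instance satisfying (1). Its clique number is at most $3p+1\le w$, and it has at most $3p+1+10p^22^h\le12p^22^h\le n$ vertices.

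If $w/4>\sqrt{n/24}$, then $hp^2\ge n/96=\Omega(F)$. Otherwise $p>w/8$ and $n/w^2\ge3/2$. In that case

$$h\ge\tfrac12\log\frac{4n}{3w^2}\ge\tfrac14\log(1+n/w^2),$$

so again $hp^2=\Omega(F)$. ∎

For general graphs, cliques no longer determine $\chi_\infty$. Instead we take an optimal coloring and preserve the number of times that each trace occurs.

**Theorem 2.** *For all $t\ge2$ and $n\ge2$ we have $\sigma_{\rm tw}(n,t)=O(4^t\log n)$. If $n\ge5^t$, then $\sigma_{\rm tw}(n,t)=\Theta(4^t\log n)$. The constants are absolute.*

*Proof. Upper bound.* Each node has at most $q=2^{t+1}$ traces. Fix a coloring with $c=\chi_\infty(G,d)$ colors. Let the *budget* $m(x,A)$ be the number of its color classes with trace $A$ at $x$, and let $L(x)$ consist of the traces with positive budget. Whenever a set $S$ is chosen, decrease $m(x,S\cap B_x)$ by one at every node $x$. Each list shrinks at most $q$ times.

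Two properties hold initially and are preserved. First, the budgets at each node sum to the number of remaining colors. Second, for adjacent nodes $x,y$ and every $D\subseteq B_x\cap B_y$,

$$\sum_{A:\,A\cap B_y=D}m(x,A)=\sum_{A:\,A\cap B_x=D}m(y,A).$$

So, while colors remain, every list is nonempty, and every listed trace agrees with a listed trace at each neighbor. Extending outwards from any node produces an allowed set. This is the usual gluing of consistent marginals along a tree [9].

After $c$ turns all budgets are zero. The initial value of $m(x_v,\{v\})$ was $d_v$, so each vertex $v$ has received exactly $d_v$ colors. The Repair Lemma with $r=q$ gives

$$\sigma(G,d)\le1+16\cdot4^{t+1}\log\big(1+4n/2^{t+1}\big).$$

*Lower bound.* For $2\le t\le4$, use Proposition 1. For $t\ge5$, set $p=2^{t-5}$, $s=t-2$, and $h=\lceil0.05\log n\rceil$. Since $3p\le2^{s-1}$, Lemmas 2 and 3(b) give an instance of treewidth at most $t$. Its number of vertices is at most

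$$15t\,4^{t-5}2^h\ \le\ \frac t8\,4^t\,2^{h-1}\ \le\ (9/2)^t\,2^{h-1}\ \le\ n^{0.95}\,n^{0.05}=n.$$

Here we used $t/8\le(9/8)^t$, $9/2\le5^{0.95}$, and $n\ge5^t$. By (1), the splitting number is at least $4^{t-5}(\log n)/180$. ∎

The factor $\log n$ is caused by asking for the exact optimum. The next result shows that it disappears when a small proportion of extra colors is available.

**Theorem 3.** *If $G$ has treewidth at most $t$ and $k\ge2$, then for all demands*

$$\chi_k(G,d)\le\Big(1+\frac{(t+2)2^t}{k}\Big)\chi_\infty(G,d).$$

*On the other hand, the outerplanar instance $(O_{2k+1},d)$ has $\chi_k\ge\big(1+\frac1{2k+1}\big)\chi_\infty$.*

*Proof.* The second assertion follows from Proposition 1. For the first, assume $d\ne0$, take any $c$-coloring, and put $u=\lceil c/(2k-2)\rceil$. After adding at most $u-1$ unused colors, divide the colors into $\lceil c/u\rceil\le2k-2$ consecutive *blocks* of length $u$.

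Root a tree decomposition of width at most $t$. Process the vertices in nondecreasing order of the depth of their highest bag. We keep adjacent color sets disjoint and maintain two conditions:

- each unprocessed vertex has its full demand;
- each processed vertex has a union of blocks, and lacks at most $2^t(u-1)$ colors.

Let $v$ be the next vertex, with highest bag $B_x$. Let $W$ be the set of unprocessed vertices occurring in the subtree rooted at $x$, so that $v\in W$. By the choice of order, vertices of $W$ occur only in this subtree, and every processed vertex occurring in it lies in $B_x$. Hence all neighbors of $W$ outside $W$ belong to the set $U$ of processed vertices of $B_x$, and $|U|\le t$.

Group the colors according to which vertices of $U$ use them. There are at most $2^t$ groups, and each is a union of blocks. A permutation of the colors that preserves each group may be applied to all vertices of $W$ at once without creating a conflict. Choose it so that the colors of $v$ form an initial segment of each group. Then remove from $v$ the colors in partly used blocks. This costs at most $u-1$ colors per group, so both conditions are maintained.

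At the end, each vertex has at most $k-1$ intervals. Partition $V$ into $t+1$ stable sets, and give each of them a fresh interval of $2^t(u-1)$ colors. Every vertex can then complete its demand with one more interval. Since $u-1<c/(2k-2)\le c/k$, the number of colors is at most

$$c+(u-1)\big(1+(t+1)2^t\big)\le c+(t+2)2^t\,c/k.$$

Taking $c=\chi_\infty(G,d)$ finishes the proof. ∎

For fixed $t$ and $k$, such a coloring can be found in polynomial time. Given a trial value $c$, use dynamic programming on the tree decomposition to test whether the demands $\max\{0,\lceil(d_v-2^t(u-1))/u\rceil\}$ can be met with $\lceil c/u\rceil\le2k-2$ colors. By the proof, the test succeeds for every $c\ge\chi_\infty$. Binary search therefore finds a successful value $c\le\chi_\infty$. Expand the colors into blocks, trim any surplus from the right, and complete the demands as above.

**Corollary 1.** *Fix $t\ge2$, and let $n\ge2$ and $0<\varepsilon\le1$. The least $k$ such that $\chi_k\le(1+\varepsilon)\chi_\infty$ for all instances with at most $n$ vertices and treewidth at most $t$ is $\Theta(\min\{\log n,1/\varepsilon\})$, with constants depending only on $t$.*

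*Proof.* The upper bound follows from Theorems 2 and 3. For the lower bound, take the largest integer $c\ge1$ with $3\cdot2^c-1\le n$ and $c<1/\varepsilon$. If there is none, the minimum is bounded and the claim is trivial. Otherwise $(1+\varepsilon)c<c+1$, so Proposition 1 forces $k\ge c/2$. ∎

## 4. Concluding remarks

On graphs of fixed treewidth, a bounded number of interruptions per job gets arbitrarily close to the preemptive optimum. Reaching that optimum exactly may take logarithmically many once the treewidth is at least two, and never takes more.

Two questions are not settled here. Theorem 2 gives a matching lower bound only for $n\ge5^t$, and we do not determine the order of $\sigma_{\rm tw}(n,t)$ for all smaller $n$. Also, our logarithmic lower bounds depend on the branching of the tree decomposition. We do not know whether the splitting number is bounded by a function of the pathwidth alone.
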